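# A Short Proof of Model Form Identification Consistency in High-Dimensional Functional Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression on many functional predictors calls for deciding which predictors matter and which of them act through a simple parametric form. Guo, Li and Du (2026) proposed the two-step procedure MoFI-FLR for this purpose and gave a non-asymptotic bound on the probability that it classifies every predictor correctly. We give a short, self-contained proof of their theorem, with explicit constants. Both steps are instances of a single elastic-net problem. After its estimation error is multiplied by the regularized population covariance, support recovery follows from one scalar inequality and an elementary Gaussian moment bound. No sample covariance operator is inverted, and no concentration theorem is quoted. We also show by example that two conventions implicit in the original statement, on the scale of the coefficients and the law of the errors, cannot simply be omitted.

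**Keywords:** Elastic net; Functional linear model; Irrepresentable condition; Reproducing kernel Hilbert space; Variable selection.

## 1 Introduction

Functional data analysis treats curves as the basic units of observation (Ramsay and Silverman, 2005). In applications such as neuroimaging, each subject contributes many curves and one scalar outcome, which leads to the model

$$
Y_i=\sum_{j=1}^p\int_0^1X_{ij}(t)\beta_{0j}(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}
$$

where $p$ may be much larger than $n$.

Selection theory for (1) descends from that of the lasso. Zhao and Yu (2006) tied consistent selection to an irrepresentable condition, and Wainwright (2009) obtained non-asymptotic results with the primal-dual witness construction. Bach (2008) treated groups valued in Hilbert spaces, and Jia and Yu (2010) treated the scalar elastic net. Guo, Li and Hsing (2025) proved selection consistency for a functional elastic net in the reproducing kernel Hilbert space (RKHS) framework of Cai and Yuan (2012). Wu, Luo and Zhang (2026) extended that estimator to generalized linear models, where the curvature of the likelihood must also be controlled.

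Guo, Li and Du (2026) added a second step that separates parametric from nonparametric effects, in the spirit of Zhang, Cheng and Liu (2011). Their Theorem 1 is the subject of this paper. Its proof cites Guo, Li and Hsing (2025) for the first step and repeats their argument for the second. That argument solves the optimality conditions by inverting the regularized *sample* covariance. It then uses five lemmas, which bound the projected noise, the empirical irrepresentable term, a weighted resolvent, the noise on the active set, and the operator norm of the covariance error.

We keep the witness construction but write it with the *population* resolvent. The sampling error of the design then enters only through one centered sum of independent terms, which is bounded in the same way for active and inactive predictors.

Our **contributions** are as follows.

1. We prove the theorem, including its variable selection step, from one deterministic lemma and one moment calculation.
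2. We reduce the second step exactly to the problem solved in the first, so the argument is given once.
3. We obtain explicit constants, allow the penalty operators to depend arbitrarily on the data, and give a version for errors with only a finite variance.

The individual devices have precedents. A population Hessian plus a remainder appears in the witness argument of Ravikumar et al. (2011), and van de Geer (2014, Section 2.5) uses the population inverse for sup-norm bounds on the lasso. Caponnetto and De Vito (2007) measure a covariance error against the population resolvent. The Gaussian decoupling used below is classical (de la Peña and Giné, 1999). Sharp operator-norm bounds for sample covariances and cross-covariances are given by Koltchinskii and Lounici (2017) and Chen and Sanz-Alonso (2026), but we do not need them.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 concludes. Appendix A contains the example, and Appendix B contains all proofs.

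## 2 Methodology

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $\mathbb L_2=\mathbb L_2[0,1]$, of its powers $\mathbb L_2^d$, and of Euclidean spaces. Put $(f\otimes g)h=f\langle g,h\rangle$.

Each $\beta_{0j}$ lies in an RKHS $\mathbb H_j=\mathbb H_{0j}\oplus\mathbb H_{1j}$ with kernel $K_j=K_{0j}+K_{1j}$, and splits orthogonally as $\beta_{0j}^{(0)}+\beta_{0j}^{(1)}$. The space $\mathbb H_{0j}$ has a finite basis $\phi_{j1},\dots,\phi_{jM_0}$. Let $\mathscr K_j$ and $\mathscr K_{1j}$ be the integral operators of $K_j$ and $K_{1j}$. Taking preimages of minimal norm, write $\beta_{0j}=\mathscr K_j^{1/2}f_{0j}$ and $\beta_{0j}^{(1)}=\mathscr K_{1j}^{1/2}f_{0j}^{(1)}$. Then

$$
\|f_{0j}^{(1)}\|_2=\|\beta_{0j}^{(1)}\|_{\mathbb H_j}\le\|\beta_{0j}\|_{\mathbb H_j}=\|f_{0j}\|_2. \tag{2}
$$

The sets of active, complex and simple signals are

$$
\mathcal S=\{j:f_{0j}\ne0\},\qquad \mathcal S_1=\{j:f_{0j}^{(1)}\ne0\},\qquad \mathcal S_0=\mathcal S\setminus\mathcal S_1,
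$$

and their sizes are $q$, $q_1$ and $q_0$.

### 2.1 Step-One (Variable Selection)

Put $\widetilde X_{ij}=\mathscr K_j^{1/2}X_{ij}$. Given $\lambda_1,\lambda_2>0$ and penalty operators $\Psi_j$, minimize over $f\in\mathbb L_2^p$

$$
\frac1{2n}\sum_{i=1}^n\Big(Y_i-\sum_{j=1}^p\langle\widetilde X_{ij},f_j\rangle\Big)^2+\sum_{j=1}^p\Big(\lambda_1\|\Psi_jf_j\|_2+\frac{\lambda_2}2\|f_j\|_2^2\Big). \tag{3}
$$

The support of the minimizer, meaning the index set of its nonzero blocks, is $\widehat{\mathcal S}$.

### 2.2 Step-Two (Model Form Identification)

Put $\widetilde X_{ij}^{(1)}=\mathscr K_{1j}^{1/2}X_{ij}$ and $Z_{ij}=(\langle X_{ij},\phi_{jl}\rangle)_{l\le M_0}$. Given $\bar\lambda_1,\bar\lambda_2>0$ and operators $\Psi_j^{(1)}$, minimize over $a_j\in\mathbb R^{M_0}$ and $f_j\in\mathbb L_2$

$$
\frac1{2n}\sum_{i=1}^n\Big(Y_i-\sum_{j\in\widehat{\mathcal S}}\big\{Z_{ij}^\top a_j+\langle\widetilde X_{ij}^{(1)},f_j\rangle\big\}\Big)^2+\sum_{j\in\widehat{\mathcal S}}\Big(\bar\lambda_1\|\Psi_j^{(1)}f_j\|_2+\frac{\bar\lambda_2}2\|f_j\|_2^2\Big). \tag{4}
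$$

The support of the minimizing $f$ is $\widehat{\mathcal S}_1$, and $\widehat{\mathcal S}_0=\widehat{\mathcal S}\setminus\widehat{\mathcal S}_1$.

## 3 Theory

### 3.1 Notation and Preliminaries

The vectors $(X_{i1},\dots,X_{ip})$ are iid centered Gaussian elements of $\mathbb L_2^p$. The errors are iid with mean zero and variance $\sigma^2$, and are independent of the predictors.

For $f\in\mathbb L_2^d$, let $\|f\|_\infty=\max_j\|f_j\|_2$. For an operator $\mathscr F$, let $\|\mathscr F\|_2$ be its operator norm, $\|\mathscr F\|_{\rm HS}$ its Hilbert–Schmidt norm, and $\|\mathscr F\|_{\infty,\infty}$ the norm induced by $\|\cdot\|_\infty$ on its domain. Superscripts select blocks, $\mathscr F^-$ is the Moore–Penrose inverse, and $\mathscr F_\lambda=\mathscr F+\lambda\mathscr I$.

Let $\mathscr T$ be the covariance operator of $(\widetilde X_{i1},\dots,\widetilde X_{ip})$. Let $\mathbf Z$ be the $n\times qM_0$ matrix with rows $Z_i=(Z_{ij})_{j\in\mathcal S}$, and let $H$ project $\mathbb R^n$ onto the orthogonal complement of its columns. Set

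$$
\mathscr A_n=\frac1n\sum_{i,i'=1}^nH_{ii'}\,\widetilde X^{(1)}_{i\mathcal S}\otimes\widetilde X^{(1)}_{i'\mathcal S},\qquad \mathscr A=\mathbb E\mathscr A_n .
$$

The block diagonal parts of $\mathscr T^{(\mathcal S,\mathcal S)}$ and $\mathscr A^{(\mathcal S_1,\mathcal S_1)}$ are $\mathscr Q$ and $\mathscr B$. Put $\rho_1=\|\mathscr T^{(\mathcal S,\mathcal S)}\|_2$ and $\bar\rho_1=\|\mathscr A^{(\mathcal S_1,\mathcal S_1)}\|_2$.

The theorem divides by $q_1$, so $q_1\ge1$ throughout. The cases $p=q$ and $q_0=0$ are included by reading $\log0$, and any norm over an empty index set, as zero.

### 3.2 Selection Consistency

The conditions below are those of Guo, Li and Du (2026), in their numbering. Fix $0<C_{\min}\le C_{\max}<\infty$ and put $c=C_{\min}/C_{\max}$.

**Condition 1.** Every $\Psi_j$ is self-adjoint with spectrum in $[C_{\min},C_{\max}]$.

**Condition 2.** For every $j$, $\|\mathscr T^{(j,j)}\|_2=1$ and $\operatorname{tr}\mathscr T^{(j,j)}\le\tau$. In particular, $\tau\ge1$.

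**Condition 3.** For some $\gamma\in(0,1]$,

$$
\|\mathscr T^{(\mathcal S^c,\mathcal S)}(\mathscr T^{(\mathcal S,\mathcal S)})^-\|_{\infty,\infty}\,\|\mathscr T^{(\mathcal S,\mathcal S)}(\mathscr T_{\lambda_2}^{(\mathcal S,\mathcal S)})^{-1}\|_{\infty,\infty}\le c(1-\gamma).
$$

**Condition 4.** $\aleph:=\|(\mathscr T^{(\mathcal S,\mathcal S)}-\mathscr Q)\mathscr Q_{\lambda_2}^{-1}\|_{\infty,\infty}<1$.

**Condition 5.** For every $j\in\mathcal S$,

$$
\|(\mathscr T^{(j,j)})^{1/2}f_{0j}\|_2>G:=\Big(8+\frac4{1-\aleph}\Big)\frac{C_{\max}\lambda_1+2\lambda_2}{\sqrt{\lambda_2}}.
$$

**Condition 6.** Every $\Psi_j^{(1)}$, $1\le j\le p$, is self-adjoint with spectrum in $[C_{\min},C_{\max}]$.

**Condition 7.** For some $\bar\gamma\in(0,1]$,

$$
\|\mathscr A^{(\mathcal S_0,\mathcal S_1)}(\mathscr A^{(\mathcal S_1,\mathcal S_1)})^-\|_{\infty,\infty}\,\|\mathscr A^{(\mathcal S_1,\mathcal S_1)}(\mathscr A_{\bar\lambda_2}^{(\mathcal S_1,\mathcal S_1)})^{-1}\|_{\infty,\infty}\le c(1-\bar\gamma).
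$$

**Condition 8.** $\bar\aleph:=\|(\mathscr A^{(\mathcal S_1,\mathcal S_1)}-\mathscr B)\mathscr B_{\bar\lambda_2}^{-1}\|_{\infty,\infty}<1$.

**Condition 9.** For every $j\in\mathcal S_1$,

$$
\|(\mathscr A^{(j,j)})^{1/2}f_{0j}^{(1)}\|_2>\bar G:=\Big(8+\frac4{1-\bar\aleph}\Big)\frac{C_{\max}\bar\lambda_1+2\bar\lambda_2}{\sqrt{\bar\lambda_2}}.
$$

**Remark 1.** The original Conditions 1 and 6 also require each penalty operator to preserve the span of the corresponding sample curves. We do not use this. The operators may be random and may depend on all the data.

We next describe one problem that contains both steps. Let $m\le n$, and suppose that

$$
y_i=\langle x_i,g\rangle+e_i,\qquad i=1,\dots,m,
$$

where:

- the $x_i$ are iid centered Gaussian elements of $\mathbb L_2^d$, with $\mathbb E\|x_{ij}\|_2^2\le\tau$ for all $j$;
- the vector $e\in\mathbb R^m$ is independent of $(x_1,\dots,x_m)$, with $\mathbb E\|e\|_2^{2n}\le(3n\sigma^2)^n$;
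- $g$ is nonrandom, with $\|g\|_\infty\le1$ and support $J$ of size $s\ge1$.

With $\Psi_j$ as in Condition 1, let $\widehat f$ minimize

$$
\frac1{2n}\sum_{i=1}^m(y_i-\langle x_i,f\rangle)^2+\frac{\lambda_2}2\|f\|_2^2+\lambda_1\sum_{j=1}^d\|\Psi_jf_j\|_2. \tag{5}
$$

This function is continuous and strongly convex on a Hilbert space, so it has exactly one minimizer. For $\gamma\in(0,1]$, put

$$
\Sigma_n=\frac1n\sum_{i=1}^mx_i\otimes x_i,\quad \Sigma=\mathbb E\Sigma_n,\quad \mathscr R=(\Sigma^{(J,J)}_{\lambda_2})^{-1},\quad L=C_{\max}\lambda_1+\lambda_2,\quad\delta=c\gamma,
$$

and let $\mathscr D$ be the block diagonal part of $\Sigma^{(J,J)}$.

**Proposition 1.** *Suppose that*

*(a) $\|\Sigma^{(J^c,J)}\mathscr R\|_{\infty,\infty}\le c(1-\gamma)$;*

*(b) $\alpha:=\|(\Sigma^{(J,J)}-\mathscr D)\mathscr D_{\lambda_2}^{-1}\|_{\infty,\infty}<1$, and $\|(\Sigma^{(j,j)})^{1/2}g_j\|_2>L/\{(1-\alpha)\sqrt{\lambda_2}\}$ for all $j\in J$;*

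*(c) $100\,\tau s/(\delta\sqrt n)\le\lambda_2\le\gamma L/2$.*

*Then*

$$
\Pr(\operatorname{supp}\widehat f\ne J)<d\exp\Big(1-\frac1{2000\,\eta}\Big),\qquad \eta=\frac{\tau}{\delta^2n}\Big(\frac s{\lambda_2}+\frac{\sigma^2}{L^2}\Big). \tag{6}
$$

Two applications of Proposition 1 give the main result.

**Theorem 1** (Guo, Li and Du, 2026). *Assume Conditions 1–9 and the normalization $\|f_0\|_\infty\le1$. Suppose that*

$$
\begin{gathered}
\frac{\lambda_1}{\lambda_2}>\Big(\frac3\gamma-2\Big)C_{\max}^{-1},\qquad
\lambda_1>100\,\frac{\tau^{1/2}(1+\sigma)}{C_{\min}\gamma}\sqrt{\frac{\log(p-q)}n},\\
1>\lambda_2>10^4\,\frac{\tau(1+\sigma)(\rho_1+1)}{c^2\gamma^2}\max\Big\{\frac{q\log(p-q)}n,\frac q{\sqrt n}\Big\},
\end{gathered} \tag{7}
$$

*and that (7) also holds with $(\lambda_1,\lambda_2,\gamma,\rho_1,p,q)$ replaced by $(\bar\lambda_1,\bar\lambda_2,\bar\gamma,\bar\rho_1,q,q_1)$. Then $\widehat{\mathcal S}_0$ and $\widehat{\mathcal S}_1$ are uniquely defined. For Gaussian errors,*

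$$
\Pr(\widehat{\mathcal S}_0=\mathcal S_0,\ \widehat{\mathcal S}_1=\mathcal S_1)>1-\exp\Big(-D\frac{\lambda_2^2n}q\Big)-\exp\Big(-\bar D\frac{\bar\lambda_2^2n}{q_1}\Big), \tag{8}
$$

*where*

$$
D=10^{-4}\Big\{\frac{c\gamma}{\tau^{1/2}(\rho_1+1)(\sigma+1)}\Big\}^2,\qquad
\bar D=10^{-4}\Big\{\frac{c\bar\gamma}{\tau^{1/2}(\bar\rho_1+1)(\sigma+1)}\Big\}^2.
$$

*For any other error law, (8) holds after subtracting $\Pr(\sum_i\varepsilon_i^2>3n\sigma^2)$ from its right side.*

**Remark 2.** **(i)** Displays (7) and (8) are the original hypotheses and conclusion, with numerical values for the universal constants. The original upper bounds on $\lambda_1$ and $\bar\lambda_1$ are not needed.

**(ii)** The normalization and the Gaussian errors are standing assumptions of Guo, Li and Hsing (2025, Section 3.1). Guo, Li and Du (2026) do not repeat them in their statement. Their proof invokes $\|f_{0\mathcal S}\|_\infty=1$ explicitly and inherits the Gaussian errors through the results it cites. Appendix A shows that (8) is false if either assumption is simply omitted.

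**(iii)** The last sentence of the theorem is an addition. For a fixed error law, the extra term tends to zero by the law of large numbers.

**(iv)** Proposition 1 gives more than the theorem needs. It does not involve $\rho_1$, and the threshold in (b) is below $G/4$. Moreover, in Step-One with $\delta,\tau,\sigma$ fixed, its exponent has order $n\min(\lambda_2/q,L^2)$, compared with $n\lambda_2^2/q$ in (8).

## 4 Discussion

The proof bounds the product $(\Sigma_n-\Sigma)^{(\cdot,J)}\mathscr R$ as a single object. Each block row is a centered sample cross-covariance between $x_{ij}$ and $\mathscr Rx_{iJ}$. In Step-One, the covariance of $\mathscr Rx_{iJ}$ has norm at most $1/(4\lambda_2)$. A union bound over all $p$ rows therefore costs only $\lambda_2\gtrsim q\log p/n$, which (7) provides. Bounding the two factors separately would cost $\lambda_2\gtrsim(q\log p/n)^{1/2}$, which (7) does not provide. This gain is why the inactive predictors need no probabilistic argument of their own.

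Gaussianity of the design enters only in Lemma 2 and in the rotation used for Step-Two. An extension to other designs would have to replace these two points, while Lemma 1 would be unchanged.

## Appendix

### A. An Illustrative Example for the Standing Assumptions

This example supports Remark 2(ii) and is not used in Appendix B.

Let $\phi_1,\phi_2$ be orthonormal continuous functions, and take $K_{0j}=\phi_1\otimes\phi_1$ and $K_{1j}=\phi_2\otimes\phi_2$. Let $X_{i1},X_{i2},X_i'$ be independent standard Gaussian elements of their span. With $p=3$ and $F\ge1$, set

$$
X_{i3}=(X_{i1}+\sqrt3X_i')/2,\qquad \beta_{01}=F\phi_2,\quad\beta_{02}=\phi_1,\quad\beta_{03}=0.
$$

Use identity penalty operators, $C_{\min}=1$, $C_{\max}=3/2$, $\tau=2$ and $\gamma=\bar\gamma=1/4$. If $\Pi$ projects onto the span of $\phi_1,\phi_2$, then

$$
\mathscr T^{(\mathcal S,\mathcal S)}=\operatorname{diag}(\Pi,\Pi),\quad \mathscr T^{(3,\mathcal S)}=(\Pi/2,\,0),\quad \mathscr A=(1-2/n)\operatorname{diag}(\phi_2\otimes\phi_2,\phi_2\otimes\phi_2).
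$$

Hence Conditions 1–4 and 6–8 hold. Take $\lambda_2=\bar\lambda_2=\lambda$ and $\lambda_1=\bar\lambda_1=7\lambda$, so that $G=\bar G=150\sqrt\lambda$. Whatever universal constants are used, a small fixed $\lambda<10^{-5}$ satisfies Conditions 5 and 9 and all tuning requirements for large $n$. Thus (8) would make $\Pr(\widehat{\mathcal S}\ne\mathcal S)$ exponentially small in $n$.

Apply the algebraic identities (10) below to Step-One, in the notation introduced there. If $\widehat{\mathcal S}=\mathcal S$, the restricted minimizer is the global one, so $\|w\|_\infty\le7\lambda$. Eliminating $u_1$ from (10) gives

$$
\|2(1+\lambda)z_3-z_1+\lambda F\phi_2\|_2=\|2(1+\lambda)w_3-\Pi w_1\|_2\le28\lambda. \tag{9}
$$

Also, $\|u\|_\infty\le(7+F)\lambda+\|z\|_\infty$ always holds. Hence $z=\xi+o_p(1)$ whenever $\Delta=o_p(1)$ and $\xi=O_p(1)$.

**Check on the normalization.** Take Gaussian errors and $F=30$. By the law of large numbers, $\xi$ and $\Delta$ tend to zero. The left side of (9) tends to $30\lambda$, so $\Pr(\widehat{\mathcal S}=\mathcal S)\to0$.

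**Check on the error law.** Take $F=1$ and Student $t_3$ errors. The event

$$
n\le\varepsilon_1\le2n,\qquad \|X_{11}\|_2\le1,\quad\|X_{12}\|_2\le1,\quad1\le\|X_{13}\|_2\le2
$$

has probability of order $n^{-3}$. Conditionally on it, $\Delta=o_p(1)$ and $\xi_j=(\varepsilon_1/n)X_{1j}+o_p(1)$. The left side of (9) is then at least $1-\lambda-o_p(1)$. So $\Pr(\widehat{\mathcal S}\ne\mathcal S)$ is at least a constant times $n^{-3}$ for large $n$.

### B. Technical Proofs

#### B.1. Proof of Proposition 1

Define

$$
\xi=\frac1n\sum_{i=1}^me_ix_i,\qquad \Delta=(\Sigma_n-\Sigma)^{(\cdot,J)}\mathscr R,
$$

where the dot stands for all $d$ block rows.

**Lemma 1.** *Under (a)–(c), if $\|\xi\|_\infty\le\delta L/9$ and $\|\Delta\|_{\infty,\infty}\le\delta/9$, then $\operatorname{supp}\widehat f=J$.*

*Proof.* By convexity, $f$ minimizes (5) exactly when, for each $j$, block $j$ of the negative gradient of the quadratic part is a subgradient of $\lambda_1\|\Psi_j\cdot\|_2$ at $f_j$. Every such subgradient has norm at most $C_{\max}\lambda_1$. Every element of norm at most $C_{\min}\lambda_1$ is a subgradient at zero.

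Let $\check f$ minimize (5) subject to $f_{J^c}=0$, and put

$$
h=g_J-\check f_J,\qquad u=\Sigma^{(J,J)}_{\lambda_2}h,\qquad z=\xi+\Delta u.
$$

The negative gradient at $\check f$ is $w=\xi+\Sigma_n^{(\cdot,J)}h-\lambda_2\check f$. Since $h=\mathscr Ru$, its blocks are

$$
w_J=u+z_J-\lambda_2g_J,\qquad w_{J^c}=\Sigma^{(J^c,J)}\mathscr Ru+z_{J^c}. \tag{10}
$$

Optimality on $J$ gives $\|w_J\|_\infty\le C_{\max}\lambda_1$, and hence $\|u\|_\infty\le L+\|z\|_\infty$. Therefore

$$
\|z\|_\infty\le\frac\delta9(L+\|u\|_\infty)\le\frac\delta9(2L+\|z\|_\infty).
$$

As $\delta\le1$, this yields

$$
\|z\|_\infty\le\delta L/4,\qquad\|u\|_\infty\le L+\delta L/4. \tag{11}
$$

*No false positives.* By (10), (11), (a) and (c),

$$
\|w_{J^c}\|_\infty\le c(1-\gamma)L+\delta L/2=c(1-\gamma/2)L\le c(L-\lambda_2)=C_{\min}\lambda_1.
$$

Thus $\check f$ satisfies the optimality condition on $J^c$ as well, and $\widehat f=\check f$.

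*No false negatives.* From $u=\mathscr D_{\lambda_2}h+(\Sigma^{(J,J)}-\mathscr D)h$ we get $\|u\|_\infty\ge(1-\alpha)\|\mathscr D_{\lambda_2}h\|_\infty$. For $j\in J$, apply $2\sqrt{t\lambda_2}\le t+\lambda_2$ to the eigenvalues $t$ of $\Sigma^{(j,j)}$, and then use (11):

$$
\|(\Sigma^{(j,j)})^{1/2}h_j\|_2\le\frac{\|\mathscr D_{\lambda_2}h\|_\infty}{2\sqrt{\lambda_2}}\le\frac{L}{(1-\alpha)\sqrt{\lambda_2}}.
$$

By (b), $h_j\ne g_j$. That is, $\check f_j\ne0$. ∎

For a random element $W$ of a Hilbert space and an integer $k\ge1$, write $[W]_k=(\mathbb E\|W\|^{2k})^{1/k}$. This is the $L^k$ norm of $\|W\|^2$. For operators, the norm inside is the Hilbert–Schmidt norm.

**Lemma 2.** *Let $(V_i,W_i)$, $i\le m$, be iid centered jointly Gaussian pairs in separable Hilbert spaces. Let $\mathscr C$ be the covariance of $W_1$. Then:*

*(i) $[W_1]_k\le\operatorname{tr}\mathscr C+2(k-1)\|\mathscr C\|_2$;*

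*(ii) $[\sum_iv_iW_i]_k=[v]_k[W_1]_k$ for any random $v\in\mathbb R^m$ independent of $(W_1,\dots,W_m)$;*

*(iii) the operator $M=\sum_i\{V_i\otimes W_i-\mathbb E(V_i\otimes W_i)\}$ satisfies $[M]_k\le4(m+2k)\,\mathbb E\|V_1\|^2\,[W_1]_k$.*

*Proof.* (i) The case $k=1$ is an identity. In an eigenbasis of $\mathscr C$, the coordinates $\omega_l$ of $W=W_1$ are independent $N(0,\nu_l)$ variables. For $k\ge2$, Gaussian integration by parts in $\omega_l$ gives

$$
\mathbb E(\omega_l^2\|W\|^{2k-2})=\nu_l\,\mathbb E\big\{\|W\|^{2k-2}+2(k-1)\omega_l^2\|W\|^{2k-4}\big\}.
$$

Summing over $l$ gives $\mathbb E\|W\|^{2k}\le\{\operatorname{tr}\mathscr C+2(k-1)\|\mathscr C\|_2\}\,\mathbb E\|W\|^{2k-2}$. Induction finishes the proof.

(ii) Given $v$, the sum has the law of $\|v\|_2W_1$.

(iii) For an orthonormal basis $(\psi_l)$, we have $\|M\|_{\rm HS}^2=\sum_l\|M^*\psi_l\|^2$, so $[M]_k\le\sum_l[M^*\psi_l]_k$. Here $M^*\psi_l$ is the centered sum of $\langle V_i,\psi_l\rangle W_i$, and $\sum_l\mathbb E\langle V_1,\psi_l\rangle^2=\mathbb E\|V_1\|^2$. It therefore suffices to treat real $V_i$.

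Take an independent copy $(V_i',W_i')$ of the sample, and put $V_i^\pm=(V_i\pm V_i')/\sqrt2$ and $W_i^\pm=(W_i\pm W_i')/\sqrt2$. The plus and minus samples are jointly Gaussian and uncorrelated, so they are again independent copies of the original. Moreover,

$$
V_iW_i-V_i'W_i'=V_i^+W_i^-+V_i^-W_i^+.
$$

Jensen's inequality, the triangle inequality in $L^{2k}$, and (ii) now give

$$
[M]_k\le\Big[\sum_i(V_iW_i-V_i'W_i')\Big]_k\le4\Big[\sum_iV_i^+W_i^-\Big]_k=4\,[(V_1,\dots,V_m)]_k\,[W_1]_k.
$$

By (i), $[(V_1,\dots,V_m)]_k\le(m+2k)\,\mathbb EV_1^2$. ∎

*Proof of Proposition 1.* Let $k=\lfloor1/(2000\eta)\rfloor$. It suffices to bound the failure probability by $d\exp(-k)$, and we may assume $k\ge1$. For $j\in J$, assumption (b) gives

$$
\lambda_2\le L^2/\lambda_2<\langle g_j,\Sigma^{(j,j)}g_j\rangle\le\tau m/n.
$$

Consequently $k\le n\lambda_2/\tau<m\le n$.

Put $W_i=\mathscr Rx_{iJ}$. Its covariance is $(n/m)\mathscr R\Sigma^{(J,J)}\mathscr R$. The trace of this operator is $\mathbb E\|\mathscr Rx_{1J}\|_2^2\le s\tau/\lambda_2^2$. Its norm is at most $n/(4m\lambda_2)$, because $t/(t+\lambda_2)^2\le1/(4\lambda_2)$ for $t\ge0$.

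For every $j\le d$, block row $j$ of $\Delta$ is

$$
\Delta_j=\frac1n\sum_{i=1}^m\{x_{ij}\otimes W_i-\mathbb E(x_{ij}\otimes W_i)\}.
$$

Lemma 2, together with $m+2k\le3m$ and $[e]_k\le[e]_n\le3n\sigma^2$, gives

$$
[\Delta_j]_k\le\frac{12m\tau}{n^2}\Big(\frac{s\tau}{\lambda_2^2}+\frac{kn}{2m\lambda_2}\Big)\le\frac{12s\tau^2}{n\lambda_2^2}+\frac{6k\tau}{n\lambda_2},
\qquad
[\xi_j]_k=\frac{[e]_k[x_{1j}]_k}{n^2}\le\frac{6k\tau\sigma^2}n.
$$

By (c) and the choice of $k$, the variable $N_j=\delta^{-2}(s\|\Delta_j\|_{\rm HS}^2+L^{-2}\|\xi_j\|_2^2)$ therefore satisfies

$$
(\mathbb EN_j^k)^{1/k}\le\frac{12s^2\tau^2}{\delta^2n\lambda_2^2}+6k\eta\le0.0012+0.003<\frac{\exp(-1)}{81}.
$$

By Markov's inequality and a union bound, $\max_jN_j\le1/81$ except on an event of probability at most $d\exp(-k)$. Since $\|\Delta\|_{\infty,\infty}\le\sqrt s\max_j\|\Delta_j\|_{\rm HS}$, Lemma 1 applies outside that event. ∎

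#### B.2. Proof of Theorem 1

The objective (3) is continuous and strongly convex. So is (4), as a function of $f$, once the $a_j$ have been minimized out. Hence the estimated sets are uniquely defined.

Let $\widetilde{\mathcal S}_1$ be the set obtained from (4) with the nonrandom set $\mathcal S$ in place of $\widehat{\mathcal S}$. The procedure succeeds whenever $\widehat{\mathcal S}=\mathcal S$ and $\widetilde{\mathcal S}_1=\mathcal S_1$. Its failure probability is thus at most

$$
\Pr(\widehat{\mathcal S}\ne\mathcal S)+\Pr(\widetilde{\mathcal S}_1\ne\mathcal S_1). \tag{12}
$$

In particular, we never condition on the outcome of Step-One.

We will use only two properties of the error vector $\varepsilon$: it is independent of the predictors, and $[\varepsilon]_n\le3n\sigma^2$. Gaussian errors have the second property by Lemma 2(i). For other errors, replace $\varepsilon$ by $\varepsilon\,\mathbf 1\{\|\varepsilon\|_2^2\le3n\sigma^2\}$ and keep the penalty operators unchanged. This alters the estimators with probability at most $\Pr(\|\varepsilon\|_2^2>3n\sigma^2)$, which accounts for the last sentence of the theorem.

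**Part 1: both steps have the form (5).** For Step-One, take $m=n$, $x_i=\widetilde X_i$, $e=\varepsilon$ and $g=f_0$. Then $(d,J,\Sigma)=(p,\mathcal S,\mathscr T)$.

For Step-Two on $\mathcal S$, Gaussian regression on the finite-dimensional vector $Z_i$ gives $\widetilde X^{(1)}_{i\mathcal S}=\Gamma Z_i+V_i$. Here $\Gamma$ is a nonrandom linear map, and the $V_i$ are iid centered Gaussian and independent of $(\mathbf Z,\varepsilon)$. Furthermore,

$$
\mathbb E\|V_{ij}\|_2^2\le\mathbb E\langle X_{ij},\mathscr K_{1j}X_{ij}\rangle\le\mathbb E\langle X_{ij},\mathscr K_jX_{ij}\rangle\le\tau.
$$

The rank of $\mathbf Z$ is almost surely $\min\{n,\operatorname{rank}\operatorname{Cov}(Z_1)\}$, so $m=\operatorname{rank}H$ is almost surely constant. It is positive by Condition 9. Gram–Schmidt applied to the rows of $H$ gives an $m\times n$ matrix $O$, depending only on $\mathbf Z$, with $OO^\top=I_m$, $O^\top O=H$ and $O\mathbf Z=0$. Set

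$$
x_i=\sum_{l=1}^nO_{il}\widetilde X^{(1)}_{l\mathcal S}=\sum_{l=1}^nO_{il}V_l,\qquad y=OY,\qquad e=O\varepsilon,\qquad g=f^{(1)}_{0\mathcal S}.
$$

Then $y_i=\langle x_i,g\rangle+e_i$. Given $(\mathbf Z,\varepsilon)$, the $x_i$ are iid copies of $V_1$, because $O$ has orthonormal rows. They are therefore iid unconditionally and independent of $e$. Also $\|e\|_2\le\|\varepsilon\|_2$, and $\|g\|_\infty\le1$ by (2).

Minimizing out the $a_j$ replaces a residual vector $r$ by $Hr$, and $\|Hr\|_2=\|Or\|_2$. We obtain exactly (5) with the Step-Two penalties. Here $\Sigma_n=\mathscr A_n$, so $(d,J,\Sigma)=(q,\mathcal S_1,\mathscr A)$.

From now on we treat the two steps together, omitting the bars in Step-Two.

**Part 2: assumptions (a)–(c) hold.** If $\Sigma^{(J,J)}v=0$, then $\langle x_{1J},v\rangle=0$ almost surely, and so $\Sigma^{(J^c,J)}v=0$. Since $(\Sigma^{(J,J)})^-\Sigma^{(J,J)}$ projects onto the orthogonal complement of this kernel,

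$$
\Sigma^{(J^c,J)}\mathscr R=\{\Sigma^{(J^c,J)}(\Sigma^{(J,J)})^-\}\{\Sigma^{(J,J)}\mathscr R\}.
$$

Thus Condition 3 or 7 gives (a). Conditions 4–5 or 8–9 give (b) directly.

Put $\ell=\log\max(d-s,1)$. Since $\delta L\ge\gamma C_{\min}\lambda_1$, the inequalities (7) imply

$$
L>\Big(\frac3\gamma-1\Big)\lambda_2,\qquad \delta L>100\,\sigma\sqrt{\frac{\tau\ell}n},\qquad \lambda_2>10^4\,\frac{\tau(1+\sigma)}{\delta^2}\max\Big\{\frac{s\ell}n,\frac s{\sqrt n}\Big\}. \tag{13}
$$

The first and third of these give (c).

**Part 3: the exponent.** Let $t=D\lambda_2^2n/s$. The last two inequalities in (13) give $\eta\ell\le2\cdot10^{-4}$. Since $\lambda_2\le\min(1,L)$,

$$
\eta\le\frac{\tau s(1+\sigma)^2}{\delta^2n\lambda_2^2}.
$$

Hence $\eta t\le10^{-4}$ by the definition of $D$, and $\eta s\le10^{-8}$ by (13) and $\delta\le1\le\tau$. Finally, $d\le2s\max(d-s,1)$ gives $1+\log d\le2s+\ell$. Altogether,

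$$
\eta\,(1+\log d+t)\le3\cdot10^{-4}+2\cdot10^{-8}<\frac1{2000}.
$$

The right side of (6) is therefore less than $\exp(-t)$. Substituting this bound for each term of (12) proves (8). ∎

## References

Bach, F. (2008). Consistency of the group lasso and multiple kernel learning. *Journal of Machine Learning Research* 9, 1179–1225.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *Journal of the American Statistical Association* 107, 1201–1216.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics* 7, 331–368.

Chen, J. and Sanz-Alonso, D. (2026). Concentration inequalities for sample cross-covariances. arXiv:2605.16733.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Guo, X., Li, Y. and Du, P. (2026). Model form identification in high-dimensional functional linear regressions. arXiv:2605.05458.

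Guo, X., Li, Y. and Hsing, T. (2025). Variable selection and minimax prediction in high-dimensional functional linear models. *Statistica Sinica*, doi:10.5705/ss.202025.0151; arXiv:2310.14419.

Jia, J. and Yu, B. (2010). On model selection consistency of the elastic net when $p\gg n$. *Statistica Sinica* 20, 595–611.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133.

Ramsay, J. O. and Silverman, B. W. (2005). *Functional Data Analysis*, 2nd edition. Springer.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* 5, 935–980.

van de Geer, S. (2014). Statistical theory for high-dimensional models. arXiv:1409.8557.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

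Wu, J., Luo, S. and Zhang, J.-T. (2026). High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: consistent model selection and minimax prediction. arXiv:2612.26656.

Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association* 106, 1099–1112.

Zhao, P. and Yu, B. (2006). On model selection consistency of lasso. *Journal of Machine Learning Research* 7, 2541–2563.
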